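# Memory, time and accuracy in online learning of the Fiedler value

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Online methods that learn the algebraic connectivity of a network from a random walk usually store one number per node. We study what is lost with less memory. Consider graphs with $n$ nodes, at most $2n$ edges and algebraic connectivity at least $1/\ln^2 n$. Let the memory be $S$ bits and the allowed error be a factor $K$, where $C\ln n\le S\le n$ and $2\le K\le\ln n$. We prove that, up to polylogarithmic factors, the optimal worst-case number of steps is $n\,(n/S)^{\Theta(1/K)}$. The upper bound uses the uniform random walk and has a version for every connected graph. The lower bound allows the walker to read neighborhoods and to adapt its moves with bounded bias, as a Gibbs sampler does. In particular, with $n$ times a sufficiently large power of $\ln n$ steps, the best factor is $\Theta(\ln n/\ln\ln n)$ both for $O(\ln n)$ bits and for $n^{0.99}$ bits. A walker that can restart from stored nodes does better: in the same time, $n^\varepsilon$ bits give a factor $O(1/\varepsilon)$.**

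## I. Introduction

The algebraic connectivity, or Fiedler value, measures how well a network holds together. When the network can only be explored locally, it has to be learned from a walk. Abdullah, Hayel, Reiffers-Masson and Chonavel [AHRC23], following [ARM21], do so by stochastic approximation of the Fiedler vector. They steer the walk with a Gibbs rule based on the current estimate, and they ask how the learning time depends on the sampler and the network. Their method keeps one coordinate per node, although it is intended for networks too large to be known in full. This raises two questions. Is that much memory needed to learn a single number? Can adaptive sampling make up for a lack of memory?

Without a memory constraint, Hsu et al. [HKL+19] estimate the spectral gap of a reversible chain from its transition counts. For a uniform stationary law they need about $n$ relaxation times, which is optimal up to logarithms. Combes and Touati [CT19] use return probabilities to estimate the gap in polylogarithmic space, and they ask for the optimal trade-off between computation and accuracy. A related trace estimator appears in [QHK19]. Memory–sample trade-offs are known for uniformity testing [DGKR19]. For graphs, Shen, Zhu, Peng and Huang [SZPH26] show that telling one cluster from two with a random walk oracle requires memory $S$ and time $T$ with $ST=\Omega(n)$. That bound places no restriction on memory once $T\ge n$, which is the regime considered here.

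*Contributions:* We determine the trade-off between memory, time and accuracy on sparse, well-connected graphs, up to logarithmic factors and the constant in the exponent. Section II gives the model. Section III shows that, on every connected graph, $S$ bits and $\tilde O\big((|E|/\lambda)(n/S)^{C/K}\big)$ steps suffice to learn the Fiedler value $\lambda$ within a factor $K$, for $C\ln n\le S\le n$ and $2\le K\le\ln n$. The main device is to store nodes at which the walk closes a loop, and then to grow branching walks from them out of later pieces of the same trajectory. Section IV proves a lower bound of the same form for every sampler with bounded bias. It also gives a lower bound with exponent exactly $1/K$ when link weights are hidden, and shows that restarts change the trade-off. Section V compares the resulting regimes, and Section VI concludes.

## II. Model

Let $G=(V,E)$ be a connected, undirected, unweighted graph on $V=\{1,\dots,n\}$. Its Laplacian is $L=D-A$, and $\lambda\ge n^{-2}$ is the second smallest eigenvalue of $L$. Let $L^+$ be the pseudoinverse, $r:=\max_iL^+_{ii}$, and $t_{\rm com}$ the largest commute time of the uniform random walk. Then
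$$\frac1{n\lambda}\le r\le\frac1\lambda,\qquad 2|E|r\le t_{\rm com}.\tag{1}$$
The last inequality holds because the average effective resistance from $i$ equals $L^+_{ii}+\operatorname{tr}L^+/n$.

Throughout, $\ell:=\ln n$, the integer $n$ exceeds an absolute constant, and $2\le K\le\ell$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides a fixed power of $\ell$. We write $\mathcal G_n$ for the class of graphs with $|E|\le2n$ and $\lambda\ge\ell^{-2}$.

### A. Online estimators

An *$S$-bit estimator* knows $n$ and $K$ and has a state in $\{0,1\}^S$. At each step it sees the current node and its neighborhood, and updates its state by an arbitrary randomized rule. Its output $\hat\lambda$ is a function of the state. It is *$K$-accurate at time $T$* on $G$ if, from every starting node, its output after $T$ steps satisfies
$$\mathbb P(\hat\lambda\le\lambda\le K\hat\lambda)\ge2/3 .$$

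The estimators of Section III read only the name and degree of the current node. Their proofs also apply to symmetric weights in $[0,1]$, with loops allowed and $2|E|:=\sum_i\deg(i)$, provided $\lambda\ge n^{-2}$.

### B. Reduction to a symmetric chain

Let $\Delta:=n^3$. The estimator runs an internal clock. At each *tick* it consumes the next step of the uniform walk with probability $\deg(i)/\Delta$, where $i$ is the current node. The positions at successive ticks form a chain with kernel
$$P:=I-L/\Delta .$$
This matrix is symmetric, stochastic and positive semidefinite. Write its second eigenvalue as $e^{-\gamma}$, so that $\lambda/\Delta\le\gamma\le3n^{-2}$. If $\hat\gamma\le\gamma\le K\hat\gamma$, then by concavity $\hat\lambda:=\Delta(1-e^{-\hat\gamma})$ satisfies $\hat\lambda\le\lambda\le K\hat\lambda$. It is therefore enough to estimate $\gamma$.

Let $\Pi$ be the matrix with all entries $1/n$. The matrices $P^t-\Pi$, $t\ge0$, are positive semidefinite and sum to $\Delta L^+$. Hence $\sum_t|P^t(i,j)-1/n|\le\Delta r$ for all $i,j$. It follows that, from any start,
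$$\mathbb E[\text{steps consumed in }u\text{ ticks}]\le2|E|\Big(\frac u{n\Delta}+r\Big).\tag{2}$$

We often use the Paley–Zygmund inequality: if $\mathbb EX>0$, then $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$. To *amplify* a test with error at most $1/4$ is to take the majority of $O(\ell)$ repetitions, which reduces the error to $n^{-9}$.

## III. Algorithms with bounded memory

We begin with logarithmic memory. The estimator counts returns, as in [CT19].

**Theorem 1.** *There is an $O(\ell)$-bit estimator, driven by the uniform random walk, that is $K$-accurate on every connected graph at all times beyond*
$$\tilde O\big(|E|\,r\,n^{2/(K-1)}\big)\le\tilde O\big(t_{\rm com}\,n^{2/(K-1)}\big).$$

*Proof:* Let $H:=n\Delta r$, so that $1/\gamma\le H\le n^6$. Suppose first that a bound $H_0\ge H$ is given. Put $q:=e^{-10}n^{-1/(K-1)}$.

(Step 1) *Counting returns.* For an integer $t\ge1/\gamma$, let $w:=\lceil t/\ell\rceil$. For the stationary chain $(X_u)$ with kernel $P$, define
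$$Z:=\frac nw\,\#\{u\in[t,t+w):X_u=X_0\},\qquad F:=\mathbb EZ=\frac1w\sum_{u=t}^{t+w-1}\operatorname{tr}P^u .$$
Then
$$e^{-\gamma t(1+1/\ell)}\le F-1\le ne^{-\gamma t}.\tag{3}$$
The Markov property gives
$$\mathbb EZ^2\le2F\,\frac nw\max_i\sum_{u<w}P^u(i,i)\le2F(1+H/w).$$

Compute $Z$ on $R:=\lceil800q^{-2}(1+H_0/w)\rceil$ consecutive windows of $2t$ ticks. Windows $k\ge1$ apart have correlation at most $e^{-2(k-1)}$. The average $\bar Z$ therefore has variance at most $4\mathbb EZ^2/R\le Fq^2/100$.

Call the test positive if $\bar Z>1+2q$. By Chebyshev's inequality, with probability at least $0.98$ it is negative when $F\le1+q$ and positive when $F\ge1+3q$. A burn-in of $\lceil3\ell H_0\rceil$ ticks replaces the stationary start at a cost of $n^{-2}$ in probability. Amplify the test.

(Step 2) *Locating $\gamma$.* Start at $t=\lceil H_0\ln(n/q)\rceil$ and repeatedly replace $t$ by $\lfloor t(1-1/\ell)\rfloor$. Stop at the first value $\hat t$ with a positive test, or when $t<n$. By (3), except with probability $\tilde O(n^{-9})$,
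$$b:=(1-3/\ell)\ln\frac1{3q}\ \le\ \gamma\hat t\ \le\ \ln\frac nq\ \le\ Kb .$$
Only tests with $t\ge1/\gamma$ are involved in this conclusion. For the last inequality, note that $\ln(n/q)=K\ell/(K-1)+10$, while $Kb\ge K\ell/(K-1)-6+1.8(10-\ln3)$. We output $\hat\gamma:=b/\hat t$. The scan takes $\tilde O(H_0q^{-2})$ ticks and stores a constant number of names and counters.

(Step 3) *Removing the prior bound.* Run the scan for $H_0=1,2,4,\dots$, up to the first value above $n^6$, and always report the last completed scan. With probability $1-o(1)$, all scans with $H_0\ge H$ are correct. The first of them ends within $\tilde O(Hq^{-2})$ ticks. Inequality (2) and Markov's inequality finish the proof. ∎

To use more memory we need the collision statistic of Goldreich and Ron [GR00], in the following form.

**Lemma 1.** *Let $q_1,\dots,q_N$ be distributions on $V$ with average $q$. Draw independently one red and one blue point from each. Let $Z$ count the red–blue pairs at the same node, so that $z:=\mathbb EZ=N^2\|q\|^2$. Suppose $|z-z_0|\ge\eta z_0$, where $z_0>0$ and $0<\eta\le1$. Then the mean of $R$ independent copies of $Z$ lies on the same side of $z_0$ as $z$, except with probability at most*
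$$\frac{8(z_0^{-1}+z_0^{-1/2})}{R\eta^2}.$$

*Proof:* The red counts $U_j$ at the nodes have means $\mu_j=Nq(j)$. They satisfy $\mathbb EU_j^2\le\mu_j^2+\mu_j$, and $\mathbb EU_jU_k\le\mu_j\mu_k$ for $j\ne k$. The blue counts are an independent copy. Thus $\operatorname{Var}Z\le\sum_j(\mu_j^2+2\mu_j^3)\le z+2z^{3/2}$. Apply Chebyshev's inequality, using $|z-z_0|\ge\eta\max(z,z_0)/2$. ∎

**Theorem 2.** *Let $C\ell\le S\le n$. There is an $S$-bit estimator, driven by the uniform random walk, that is $K$-accurate on every connected graph at all times beyond*
$$\tilde O\Big(\frac{|E|}\lambda\Big(\frac nS\Big)^{C/K}\Big).$$

*Proof:* We use $\tilde O(n/B)$ bits, where $B:=\ell^{C_1}n/S$ and the constant $C_1\ge1$ is large enough for this to be at most $S$. If $B>n^{1/4}$, then $n^{2/(K-1)}\le B^{16/K}$ and Theorem 1 suffices. So assume $B\le n^{1/4}$.

(Step 1) *Reduction to a test.* As in Step 3 above, doubling lets us assume that an integer $k_0\ge1/\gamma$ is given, and count the time only for $k_0\le2/\gamma$. Let $\kappa:=3K/4$. For $k\le k_0$ put $Q:=P^k$ and $\rho:=e^{-\gamma k}$. We construct a test that distinguishes, with error at most $n^{-2}$, the two cases
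$$\text{fast: }\rho\le e^{-1},\qquad\text{slow: }\rho\ge e^{-1/\kappa}.$$
Given the test, start from $k=k_0$ and replace $k$ by $\lceil3k/4\rceil$ until the answer is "slow" or $k<n$. If no test errs, the final value satisfies $1/K\le\gamma k\le1$, and we output $\hat\gamma:=1/(Kk)$. Below, $\phi$ is a unit Fiedler vector, so $Q\phi=\rho\phi$.

(Step 2) *Passes.* A *draw of length $t$* waits $\lceil3\ell k_0\rceil$ ticks, records the position $i$, waits $tk$ more ticks, and records the position $j$. Given the past, each value of $i$ has probability between $1/(2n)$ and $2/n$. Given also $i$, the law of $j$ is $Q^t(i,\cdot)$. We always have $t=O(\ell)$.

A *pass* consists of $\lceil20n\ell\rceil$ draws. Except with probability $n^{-9}$, every node occurs as a start. The first draws from the different nodes can be regarded as sampled independently in advance. Hence, up to this failure probability, a pass gives each stored node $i$ a fresh independent sample from $Q^t(i,\cdot)$.

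We use $\tilde O(n^2)$ passes in all, so failures are negligible. By (1) and (2), a pass costs $\tilde O(|E|/\lambda)$ steps on average. It remains to build a test with $\tilde O(B^{C/K})$ passes.

(Step 3) *The case $K<300$.* Here $\tilde O(B^7)$ passes are affordable. Split $V$ into $\lceil B\rceil$ intervals of size $O(n/B)$. Let $t:=\lceil3\ln(16B)\rceil$ and $\delta:=e^{-t}$. For an interval $U$, let $A_U$ be the principal submatrix of $Q^t-\Pi$ on $U$, and let $\mu$ be its largest eigenvalue.

In the fast case, $\mu\le\delta$ for every $U$. In the slow case, $\rho\ge e^{-2/3}$ and some $U$ carries at least $1/(2B)$ of the mass of $\phi^2$. For this interval, $\mu\ge\rho^t/(2B)\ge8\delta$.

We separate the two cases by a noisy power method, analyzed by second moments as in [JJK+16]. Let $p:=\lceil3\ell\rceil$ and $R:=\lceil p/\delta^2\rceil$. Using $R$ samples for each column gives an unbiased estimate $\hat A$ of $A_U$ with independent columns, and
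$$\mathbb E\|\hat Au\|^2\le(\mu^2+1/R)\|u\|^2 .$$
The vector $\hat Au$ can be accumulated during $R$ passes without storing $\hat A$. Let $W$ be a product of $p$ independent estimates and $u$ a vector of random signs. We compute $Wu$ exactly, with $O(\ell^2)$ bits per entry, and answer "slow" if $\|Wu\|\ge(8\delta)^p/4$.

If $\mu\le\delta$, then $\mathbb E\|Wu\|^2\le en\delta^{2p}$, so this answer has probability at most $n^{-9}$.

If $\mu\ge8\delta$, let $v$ be a top unit eigenvector of $A_U$. The variable $v^TWv$ has mean $\mu^p$ and second moment at most $e\mu^{2p}$. Hence $\|W^Tv\|\ge\mu^p/2$ with probability at least $1/(4e)$. Given $W$, the fourth moment bound for random signs gives $|v^TWu|\ge\|W^Tv\|/2$ with probability at least $3/16$. The answer "slow" therefore has probability at least $1/60$.

Repeat $O(\ell)$ times on each interval, and answer "fast" if no repetition answers "slow". This takes $\tilde O(BR)=\tilde O(B^7)$ passes.

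(Step 4) *A branching probe.* From now on $K\ge300$, so $\kappa\ge225$. Let $M:=B^4\le n$. For $M\le m\le8n$, set
$$g:=\lceil\tfrac34\log_2m\rceil,\qquad N:=2^g,\qquad t:=\lceil\ln m\rceil .$$
A *probe at level $m$* starts with one particle at a seed $i$. For $g$ generations, each particle is replaced by two children that move independently by $Q$. If more than $C\ell$ particles of one generation share a node, the probe answers "slow".

Otherwise, each of the $N$ final particles sends out a red and a blue point by $Q^t$. The probe answers "slow" if the number of collisions exceeds
$$z_0:=N^2(1/n+m^{-1.03}).$$
This comparison is amplified, with the final particles held fixed.

A probe needs $\tilde O(m^{3/4})$ bits. It needs only $\tilde O(1)$ passes, since it requests $O(\ell)$ samples per node at a time. Many probes can run in parallel on the same samples, and each has the correct marginal law.

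*Fast case.* Fix a node $y$. Let $Z_j$ be the number of particles at $y$ in generation $j$. With $a:=1/42$, put $f_j(i):=\mathbb E_i(1+a)^{Z_j}-1$. Then $f_0=a\mathbf 1_y$ and $f_{j+1}=2Qf_j+(Qf_j)^2$. Since $(5/2)^g\le20n$, induction on $j\le g$ gives
$$f_j\le a(5/2)^jQ^j(\cdot,y)\le a(5/2)^j(e^{-j}+1/n)\le1/2 .$$
By Markov's inequality and a union bound, no node is overcrowded, except with probability $n^{-9}$.

Let $\nu$ be the empirical distribution of the final particles. Whatever $\nu$ is, $\|\nu Q^t\|^2\le1/n+m^{-2}$. Lemma 1 applies with $R=1$, $\eta=m^{-0.03}/18$ and $z_0\ge m^{0.47}$, and gives error $o(1)$. So the probe answers "slow" with probability at most $2n^{-9}$.

*Slow case.* Let $\psi:=\sum_{j\ge1}(2/3)^jQ^j(\phi^2)$, whose entries sum to $2$. Call $i$ *good* if $\psi(i)\le8\phi(i)^2$ and $\phi(i)^2\ge1/(4n)$. Each condition excludes at most $1/4$ of the mass of $\phi^2$, so good nodes carry at least half of it.

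Consider the Kesten–Stigum martingale [KS66]
$$Y_j:=(2\rho)^{-j}\sum_{x\in\text{generation }j}\phi(x),\qquad Y_0=\phi(i).$$
Its $j$th increment has variance at most $(2\rho^2)^{-j}Q^j(\phi^2)(i)$. As $2\rho^2\ge3/2$, a good seed has $\mathbb EY_g^2\le9\phi(i)^2$. Thus $|Y_g|\ge|\phi(i)|/2$ with probability at least $1/36$. If also $\phi(i)^2\ge1/m$, then on this event
$$\|\nu Q^t\|^2\ge\frac1n+\rho^{2(g+t)}Y_g^2\ge\frac1n+\frac{m^{-5/\kappa}}{4m}\ge\frac1n+2m^{-1.03}.$$
By Lemma 1, a probe from such a seed answers "slow" with probability at least $1/40$.

(Step 5) *Finding a seed.* Use the levels $m=M,2M,4M,\dots$, up to the first that is at least $4n$. Assign each good node to the least level with $\phi(i)^2\ge1/m$. There are at most $2\ell$ levels. In the slow case, the good nodes of some level therefore carry mass at least $1/(4\ell)$. Call that level *heavy*.

A round at a level $m>M$ takes the starts of $\lceil n/m\rceil$ draws as seeds and probes them in parallel. It uses $\tilde O(n/m^{1/4})\le\tilde O(n/B)$ bits. If the level is heavy, it has at least $m/(8\ell)$ good nodes, because each has $\phi(i)^2<2/m$. One of them is a seed with probability $\Omega(1/\ell)$.

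At level $M$ the good nodes may be too few to be found in this way, so we select by returns. A round makes $n$ draws of length $t=\lceil\ln M\rceil$ and keeps the start of each draw that ends where it began. If more than $C\ell n/M$ nodes are kept, it answers "slow". Otherwise it probes them in parallel, again with $\tilde O(n/B)$ bits.

In the fast case, each draw is kept with conditional probability at most $(2/n)\operatorname{tr}Q^t\le4/M$. Overflow then has probability at most $n^{-9}$. In the slow case, $Q^t(i,i)\ge\rho^t\phi(i)^2$. If level $M$ is heavy, each draw keeps one of its good nodes with conditional probability at least $\rho^t/(8n\ell)$. The round then answers "slow" with probability $\Omega(M^{-1/\kappa}/\ell)$.

Run $\lceil C\ell^2M^{1/\kappa}\rceil$ rounds at each level, and answer "slow" if any round does. The error is at most $n^{-2}$ in both cases, and the number of passes is $\tilde O(B^{4/\kappa})$. ∎

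## IV. Sampling methods

We now ask whether a better estimator or a better sampler can improve on Theorem 2.

### A. Uniform and Gibbs-type sampling

Fix $0<\alpha\le1$. In one step of an *$\alpha$-sampler*, a uniform neighbor of the current node is proposed. The estimator sees both nodes and both neighborhoods, updates its state, and chooses whether to move. Independently, with probability $\alpha$, the move is made whatever it chose.

This covers every state-dependent acceptance probability in $[\alpha,1]$. The uniform walk has $\alpha=1$. The Gibbs rule of [AHRC23] accepts with probability $e^{-[\Psi(j,x)-\Psi(i,x)]_+}$, where $-\Psi(i,x)$ is the average of $(x_i-x_k)^2$ over the neighbors $k$ of $i$. For any unit vector $x$ we have $\Psi\in[-2,0]$, so this rule has $\alpha=e^{-2}$.

**Theorem 3.** *Let $\ell\le S\le n$. If an $S$-bit estimator controlling an $\alpha$-sampler is $K$-accurate at time $T$ on every graph of $\mathcal G_n$, then*
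$$T\ge\frac n{\ell^4}\Big(\frac nS\Big)^{c\alpha^3/K}.$$

*Proof:* We hide one weakly attached cluster among many ordinary ones. Both instances are then compared with a stream from which that cluster has been deleted. The deletion step is in the spirit of the lower bounds for the random-query model [RZ20, Din24]. We may assume $T\le n^2$.

(Step 1) *The graphs.* Let $m:=\lceil\ell^3\rceil$ and $N:=\lfloor(n-1)/(2m+1)\rfloor$. For $y\in\{0,1\}^{N\times m}$, the graph $G(y)$ has a hub $o$ and $N$ clusters. Cluster $v$ has a center $c_v$ and $m$ spokes
$$o-p_{vi}\ \cdots\ s_{vi}-c_v .$$
The edge $p_{vi}s_{vi}$ is present exactly when $y_{vi}=1$, and the spoke is then called *open*. Any remaining nodes are leaves attached to $o$. There are at most $2n$ edges.

Let $\beta$ be the smallest fraction of open spokes in a cluster. We claim that
$$\beta/11\le\lambda\le2\beta.\tag{4}$$
For the upper bound, use the centered indicator of $\{c_v,s_{v1},\dots,s_{vm}\}$ as a test vector.

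For the lower bound, by the Courant–Fischer theorem it suffices to consider $f$ with $f(o)=0$. Let $\mathcal E_v$ be its energy on the spokes of cluster $v$. Cauchy–Schwarz along the open spokes gives $\beta mf(c_v)^2\le3\mathcal E_v$. The sum of $f^2$ over the cluster is therefore at most $2\mathcal E_v+(2m+1)f(c_v)^2\le11\mathcal E_v/\beta$. At an extra leaf, $f^2$ equals the energy of its edge. This proves (4).

In the *null* instance, $y$ is uniform. In the *alternative*, a uniformly chosen row $v$ is redrawn with independent Bernoulli$(b)$ entries, where $b:=1/(200K)$. Except with probability $e^{-\Omega(\ell^2)}$, every uniform row has open fraction at least $1/3$, and the redrawn row has open fraction in $[b/2,3b/2]$.

Both graphs then lie in $\mathcal G_n$. The null has $\lambda\ge1/33$, and the alternative has $\lambda<1/(33K)$. The two laws of the output must therefore be at total variation distance at least $1/3-o(1)$.

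(Step 2) *Removing the control.* A *packet* for cluster $v$ consists of the label $v$ and a list of entries $(i_k,y_{vi_k},f_k)$, $k=0,1,\dots$. The indices $i_k$ are uniform in $\{1,\dots,m\}$, the flags $f_k$ are Bernoulli$(\alpha^3/4)$, and all are independent. The list ends at the first $k\ge1$ with $y_{vi_k}=f_k=1$, or at $k=T$.

Start the walk at $o$. It can be simulated from independent packets with uniform labels. Each proposal from $o$ into a cluster opens a new packet and uses $p_{vi_0}$. Until the walk is next at $o$, its $k$th proposal from $c_v$ uses $s_{vi_k}$. The neighborhoods of $o$ and $c_v$ do not depend on $y$, so the packet determines every neighborhood that is seen.

When a proposed spoke is open, the next three steps are the forced moves $c_v\to s_{vi_k}\to p_{vi_k}\to o$ with probability $\alpha\cdot\frac\alpha2\cdot\frac\alpha2$. We let $f_k$ be the indicator of this event. If $f_k=0$, the simulator samples the first of the three moves that fails, with the appropriate conditional law, and uses fresh randomness after it. Thus a packet never runs out before the walk is back at $o$ or has made $T$ steps.

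The simulation reads at most $T$ packets. Between packets it stores the estimator's state and a step counter, which take $S'=O(S)$ bits. The redrawn cluster occurs among these packets with probability at most $T/N$, so $T\ge N/4$.

Now let the packets of the $N$ clusters arrive by independent Poisson processes of rate one. Cut time into $J:=\lceil2T/N\rceil$ blocks of unit length. With probability $1-o(1)$ they contain at least $T$ packets. Let $M_0,\dots,M_J$ be the states of the simulation at the block boundaries. Given $y$, they form a Markov chain, with law $\mathbb P_y$. Let $\mathbb P_{y,-v}$ be their law when all packets of cluster $v$ are deleted.

(Step 3) *Deleting an ordinary cluster.* Fix $y$ and the state $z$ at the start of a block. Let $X_v$ consist of the packets of cluster $v$ in the block, with their arrival times. Let $\mathcal K_v(z,x)$ be the law of the next state given $X_v=x$, and put
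$$d_v(z,x):=\|\mathcal K_v(z,x)-\mathcal K_v(z,\emptyset)\|_{TV}.$$
Neither $d_v$ nor $\mathbb P_{y,-v}$ depends on row $v$ of $y$.

The $X_v$ are independent, so their mutual informations with the next state sum to at most $S'\ln2$. Also $\mathbb P(X_v=\emptyset)=1/e$. Pinsker's inequality and the triangle inequality give
$$\frac1N\sum_v\mathbb E\,d_v(z,X_v)\le(1+e)\sqrt{\frac{S'\ln2}{2N}}\le3\epsilon,\qquad\epsilon:=\sqrt{S'/N}.\tag{5}$$

Define $F_v:=\sum_{j<J}\mathbb E_{X_v}d_v(M_j,X_v)\in[0,J]$, a function of the sequence of states. Coupling the two chains until they first disagree yields
$$\|\mathbb P_y-\mathbb P_{y,-v}\|_{TV}\le\min\big(\mathbb E_yF_v,\ \mathbb E_{y,-v}F_v\big).\tag{6}$$
By (5), both $\mathbb E_yF_v$ and this distance are at most $3J\epsilon$ on average over $v$. Since $0\le F_v\le J$, it follows that
$$\frac1N\sum_v\mathbb E_{y,-v}F_v\le3J\epsilon+3J^2\epsilon\le6J^2\epsilon.\tag{7}$$

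(Step 4) *Inserting the weak cluster.* Let $\nu_0$ and $\nu_1$ be the laws of $X_v$ averaged over a uniform row and a Bernoulli$(b)$ row, respectively. Let $|x|$ be the total number of entries in $x$. Each distinct revealed bit has probability $1/2$ under a uniform row. Hence $d\nu_1/d\nu_0\le2^{|x|}$, and for all $h\ge0$,
$$\mathbb E_{\nu_1}d_v(z,\cdot)\le2^h\,\mathbb E_{\nu_0}d_v(z,\cdot)+\nu_1(|x|>h).\tag{8}$$

Put $\theta:=\alpha^3b/32$. If the open fraction is at least $b/2$, the length of a packet is dominated by one plus a geometric variable of parameter $4\theta$. Its exponential moment at $\theta$ is then at most $3/2$. The number of packets in $X_v$ is Poisson with mean one, so
$$\nu_1(|x|>h)\le2e^{-\theta h}+e^{-\Omega(\ell^2)}.$$

Average (7) over uniform $y$. Under $\mathbb P_{y,-v}$ the states do not depend on row $v$, so (8) transfers the bound to the redrawn row. Apply the second bound of (6) to the alternative, and add the distance $3J\epsilon$ found in Step 3. The null and alternative laws of $M_J$ are thus within
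$$3J\epsilon+6\cdot2^hJ^2\epsilon+2Je^{-\theta h}+o(1).\tag{9}$$

Let $B:=N/S'$, and suppose $B^{\theta/4}\ge200$. Choose $2^h=B^{1/4}$. If $J\le B^{\theta/4}/100$, then (9) is less than $0.1$, contradicting Step 1. Hence $T\ge NB^{\theta/4}/400$. If instead $B^{\theta/4}<200$, we use $T\ge N/4$. In both cases $T\ge NB^{\theta/4}/800$. Since $N\asymp n/\ell^3$ and $\theta=\alpha^3/(6400K)$, the theorem follows. ∎

### B. Uncontrolled sampling with hidden weights

Now suppose that the estimator sees only the successive states of a Markov chain with an unknown symmetric transition matrix, as in the single-trajectory model of [HKL+19]. This is a weighted network with all degrees equal to one, and $\lambda$ is the spectral gap. Theorem 1 gives time $\tilde O(n^{1+2/(K-1)}/\lambda)$. The next result shows that the factor $1/\lambda$ is needed. It also shows that the exponent $2/(K-1)$ is optimal within a factor tending to two as $K$ grows.

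**Theorem 4.** *Let $\ell\le S\le n$ and $n^{-2}\le\lambda_0\le1/(2K\ell)$. If an $S$-bit estimator that sees only the trajectory is $K$-accurate at time $T$ for all symmetric chains with gap at least $\lambda_0$, then*
$$T\ge\frac{c\,n}{\lambda_0\ell}\Big(\frac nS\Big)^{1/K}.$$

*Proof:* We use a likelihood ratio bound of the kind developed for distributed estimation in [BGM+16, DS18]. We may assume $T\le n^4$.

(Step 1) *The chains.* Let $g:=2K\lambda_0$ and $a:=(1-1/n)/K$. Consider the chain that stays at $i$ for a geometric time of parameter $ga_i$ and then jumps to $j$, possibly equal to $i$, with probability proportional to $a_j$. It is symmetric. Its start is drawn from the same law as a jump.

In the null, all $a_i=1$ and the gap is $g$. In the alternative, $a_v=a$ at one uniformly chosen node $v$. The gap is then $gan/(n-1+a)\in[\lambda_0,g/K)$. The output laws must be at distance at least $1/3$. The chains can be coupled until the null chain visits $v$, so $(1+gT)/n\ge1/3$. In particular $T\ge n/(8\lambda_0\ell)$.

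The successive stays are independent pairs (node, duration). Let the stays at $i$ arrive by a Poisson process of rate $a_iK/\ell$, and cut time into unit blocks. With probability $1-o(1)$, any $J\ge1$ blocks cover at least $Jn/(4\lambda_0\ell)$ steps. As before, the simulation keeps $S'=O(S)$ bits between blocks. Within a block, only the component $X_v$ of stays at $v$ has a different law under the alternative.

(Step 2) *Truncation.* Let $|x|$ be the total duration of the stays in $x$. Put
$$\omega:=\ln\frac{1-ga}{1-g},\qquad\theta:=ga(1-1/\ell).$$
The likelihood ratio of $X_v$ is at most $e^{1+\omega|x|}$. Under the alternative, one duration has exponential moment at $\theta$ at most $ga/(ga-\theta)=\ell$. Hence $\mathbb P(|X_v|>h)\le e^{1-\theta h}$.

Choose $h$ with $e^{(\theta+\omega)h}=n/S$, and let $J:=\lfloor c_0e^{\theta h}\rfloor$ for a small constant $c_0$. Since $\theta+\omega\le g/(1-g)$, we have $\theta/(\theta+\omega)\ge(1-3/\ell)/K$. Thus $e^{\theta h}\ge e^{-2}(n/S)^{1/K}$. If $J=0$, Step 1 already proves the theorem.

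Otherwise, condition the alternative on $|X_v|\le h$ in each of the $J$ blocks. This costs at most $ec_0$ in total variation. The likelihood ratio in each block is now at most $W:=2e^{1+\omega h}$.

(Step 3) *Information bound.* Let $R_{j,v}$ be the ratio of the alternative to the null transition probability of the memory in block $j$. It is the conditional mean of the likelihood ratio of $X_v$ given the states before and after the block. All expectations below are under the null.

Apply data processing to a coin whose bias is that likelihood ratio divided by $W$. Since relative entropy dominates $\sum(\sqrt p-\sqrt q)^2$, we obtain
$$\epsilon_{j,v}:=\mathbb E\big(1-\sqrt{R_{j,v}}\big)^2\le W\,I(X_v;M_j\mid M_{j-1}).$$
By independence of the components, $\sum_v\epsilon_{j,v}\le WS'$.

Let $Y_j:=\prod_{k\le j}\sqrt{R_{k,v}}$ and $\Phi(y):=(1-y)_+^2$. For $y\le1$,
$$\Phi(yu)\le\Phi(y)+2y(1-y)(1-u)+(1-u)^2,$$
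while $\Phi(yu)\le(1-u)^2$ for $y>1$. Given the past, $u=\sqrt{R_{j,v}}$ satisfies $\mathbb Eu^2=1$, so $\mathbb E(1-u)=\frac12\mathbb E(1-u)^2$. Therefore $\mathbb E\Phi(Y_J)\le2\sum_j\epsilon_{j,v}$.

The total variation distance equals $\mathbb E(1-Y_J^2)_+\le2\sqrt{\mathbb E\Phi(Y_J)}$. Its average over $v$ is at most $\sqrt{8WJS'/n}=O(\sqrt{c_0})$. For small $c_0$ this contradicts Step 1, unless $T>Jn/(4\lambda_0\ell)$. ∎

### C. Sampling with restarts

Finally, let the walker jump, at the cost of one step, to a previously visited node whose name it has stored. Theorem 3 no longer applies, and its conclusion fails.

**Theorem 5.** *Suppose a bound $\lambda_0\in[n^{-2},\lambda]$ is given. With restarts, an estimator with $\tilde O(n^{C/K})$ bits is $K$-accurate on every connected graph at all times beyond $\tilde O(|E|/\lambda_0)$.*

*Proof:* For $K<300$, use Theorem 2 with $S=n$. Otherwise we construct the test of Step 1 of that theorem, with $k_0:=\lceil\Delta/\lambda_0\rceil$.

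Use the levels $m=8,16,\dots$, up to the first that is at least $4n$. As in Step 5 there, some level has $\Omega(m/\ell)$ nodes with $\phi(i)^2\ge1/m$. At each level we process $\lceil C\ell^2n/m\rceil$ seeds one after another. Each is obtained by waiting $\lceil3\ell k_0\rceil$ ticks from the previous seed. Except with probability $n^{-9}$, some seed satisfies $\phi(i)^2\ge1/m$ at its level.

For a seed $i$, restarts give independent samples from $q:=Q^t(i,\cdot)$, where $t:=\lceil\ln m\rceil$. Let $\delta:=m^{-3/\kappa}$. In the fast case, $\|q\|^2\le1/n+\delta/(4m)$. In the slow case, if $\phi(i)^2\ge1/m$, then $\|q\|^2\ge1/n+\delta/m$. Apply Lemma 1 with
$$N=\lceil\delta^{-3}\rceil,\quad z_0=N^2\Big(\frac1n+\frac\delta{2m}\Big),\quad\eta=\frac\delta{36},\quad R=\Big\lceil\frac{C_2m}N\Big\rceil .$$
The error is at most
$$\frac C{C_2}\Big(\frac1{N\delta^3}+\frac1{\delta^{5/2}\sqrt m}\Big)\le\frac14$$
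for a large constant $C_2$. Amplify, and answer "slow" if any seed exceeds its threshold.

Only $O(N)=O(n^{12/K})$ names are stored at once. Each seed uses $O(m\ell)$ samples, so there are $\tilde O(n)$ samples in all, each of $O(\ell k_0)$ ticks. The first wait is covered by (2). Every later wait or sample starts from a seed, whose law is at most twice the uniform one. It therefore consumes at most $4|E|/(n\Delta)$ steps per tick on average. Including restarts, the expected number of steps is $\tilde O(n+|E|/\lambda_0)$. Since $(n-1)\lambda\le\operatorname{tr}L=2|E|$, the second term dominates, and Markov's inequality concludes. ∎

## V. Illustration of the trade-off

Fix $\alpha>0$. Let $K^*(S,T)$ be the infimum of the factors $K\ge2$ for which some $S$-bit estimator, controlling an $\alpha$-sampler, is $K$-accurate at time $T$ on all of $\mathcal G_n$.

**Corollary 1.** *For $C\ell\le S\le n$ and $T\ge n\ell^C$,*
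$$K^*(S,T)\asymp1+\frac{\ln(n/S)}{\ln(T/n)},$$
*with constants depending only on $\alpha$. The uniform random walk attains this order.*

*Proof:* On $\mathcal G_n$ we have $|E|/\lambda\le2n\ell^2$. If $C$ is large enough, the logarithmic factors in Theorems 2 and 3 are at most $\sqrt{T/n}$. Solve both bounds for $K$. ∎

Table I lists some cases, for a fixed $0<\varepsilon\le1/2$. Its last line follows from Theorem 5.

TABLE I. BEST APPROXIMATION FACTOR ON $\mathcal G_n$

| Sampler | Bits | Steps | Factor |
|---|---|---|---|
| Uniform or bounded bias | $C\ell$ | $n\ell^C$ | $\Theta(\ell/\ln\ell)$ |
| Uniform or bounded bias | $n^{0.99}$ | $n\ell^C$ | $\Theta(\ell/\ln\ell)$ |
| Uniform or bounded bias | $ne^{-\sqrt\ell}$ | $n\ell^C$ | $\Theta(\sqrt\ell/\ln\ell)$ |
| Uniform | $n$ | $n\ell^C$ | at most $2$ |
| Uniform or bounded bias | $C\ell$ | $n^{1+\varepsilon}$ | $\Theta(1/\varepsilon)$ |
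| Restarts | $n^\varepsilon$ | $n\ell^C$ | $O(1/\varepsilon)$ |

## VI. Conclusions and perspectives

On sparse, well-connected graphs, a walk with bounded bias can learn the Fiedler value within a fixed factor $K\ge2$ in $n^{1+o(1)}$ steps if and only if it has at least $n^{1-o(1)}$ bits of memory. In this sense, methods that store a whole Fiedler vector use close to the least memory possible. Less memory can be traded for time, and bounded Gibbs-type steering changes at most the constant in the exponent. Restarts change the form of the trade-off.

The lower bounds are worst-case statements, so they do not exclude gains on particular networks, such as those observed in [AHRC23]. They also do not cover samplers with unbounded bias. We have not determined the exact constant in the exponent, the trade-off for factors close to one, or the optimal trade-off with restarts.
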